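# Distributed generalized Nash equilibrium seeking in strongly monotone games: last-iterate rates and finite-level event-triggered coding without summable thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the fixed-step, event-triggered coding-decoding algorithm of Yang, Xu, He and Cao. The game is strongly monotone and Lipschitz, has closed convex local sets and shared affine inequality constraints, and is played over a connected undirected graph. The algorithm was known to converge, with no rate, when the triggering thresholds and quantizer scales are summable. Assuming that a multiplier exists and that the step sizes satisfy the usual forward-backward conditions, we bound the last-iterate error for arbitrary thresholds and scales. If these are at most $\rho$, the error after $k$ steps is $O(k^{-1/2}+\rho)$, and neither order can be improved for this algorithm. If they tend to zero, however slowly, the decisions converge to the variational equilibrium. If they are proportional to $k^{-a}$ with $1/2<a\le1$, the error is $O(k^{-1/2})$, the multipliers converge, and all codewords lie in one finite alphabet. For every $a>1$, we construct a game whose codewords are unbounded.

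**Keywords** generalized Nash equilibrium, event-triggered communication, finite data rate, last-iterate convergence

## 1 Introduction

When selfish agents share limited resources, both their costs and their feasible decisions are coupled, and the natural solution concept is the generalized Nash equilibrium (GNE) [2]. Operator splitting gives distributed fixed-step algorithms for the variational GNE (v-GNE) [3], even when each agent must estimate the decisions of the others [4, 5].

Convergence rates are known mainly for exact communication. Meng and Li [6] obtained a linear rate when there are no local constraints and every local constraint matrix has full row rank. Tatarenko, Latafat and Bemporad [7] obtained an $O(1/k)$ rate for the squared error of a multiplier-free method. Their distributed result allows nonlinear constraints, and assumes bounded action sets and a local error bound. Further convergence results for primal-dual schemes appear in [8].

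On a digital channel, messages must be quantized. Differential coding with a shrinking scale [9] gives finite data rates for Nash equilibrium seeking without coupling constraints [10, 11] and for linearly convergent distributed optimization [12]. These designs rely on linear convergence, which can fail when coupling constraints meet general convex local sets.

Yang, Xu, He and Cao [1] treated this general case with an event-triggered coding-decoding (ETCD) scheme. Their main theorem gives convergence if the thresholds and scales are summable, and they left the rate open. Their quantizer has infinitely many levels, and the codewords are not shown to be bounded. Summability comes from the theory of inexact fixed-point iterations [13], which under still faster error decay gives an $O(k^{-1/2})$ residual [14]. Nonsummable errors can be handled by adding a regularizer, which yields approximate solutions [15].

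This paper keeps the algorithm of [1], with or without overrelaxation, and removes the summability hypothesis. Under Assumptions 1–4 below, the contributions are as follows.

(1) For arbitrary thresholds and scales, we prove a last-iterate bound that is linear in the communication tolerance, with no logarithmic factor (Theorem 1). Vanishing tolerances suffice for convergence of the decisions. Square-summable ones give the whole conclusion of [1]. No potential function, error bound, rank condition or boundedness is needed.

(2) If $(k+1)s_k$ is nondecreasing, where $s_k$ is the quantizer scale, and the thresholds are at most a multiple of $s_k$, then a finite-level quantizer never saturates (Theorem 2). Suitable such scales retain the $O(k^{-1/2})$ rate of exact communication.

(3) For tolerances proportional to $k^{-a}$, the worst-case convergence exponent of the algorithm is $\min\{a,1/2\}$. The codewords are bounded in every game exactly when $a\le1$ (Theorems 2 and 3). Thus no power law allowed in [1] guarantees a finite alphabet.

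**Notation.** $\|\cdot\|$ is the Euclidean norm, $\mathrm{col}$ stacks vectors, and $\mathbf 1\otimes v$ consists of $N$ copies of $v$. $N_\Omega$ and $\mathrm{proj}_\Omega$ are the normal cone and the projection.

The letter $C$ denotes positive constants that depend only on the dimensions, the matrices $A_i$, the graph, the moduli $\mu,\mu_\ell,\mu_0$, and the parameters in Assumption 4. They do not depend on the local sets, the $b_i$, the initial state, the thresholds or the scales. Both $f\lesssim h$ and $f=\mathcal O(h)$ mean $\|f\|\le Ch$. Plain $O(\cdot)$ has its usual asymptotic meaning.

## 2 Problem formulation

### 2.1 Game formulation

There are $N\ge2$ agents. Agent $i$ minimizes $J_i(x_i,x_{-i})$ over $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$, subject to the shared constraint $Ax\le b$. Here $x=\mathrm{col}(x_i)\in\mathbb R^n$, $A=[A_1,\dots,A_N]\in\mathbb R^{m\times n}$ and $b=\sum_ib_i$.

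Let $\Omega=\prod_i\Omega_i$ and $F(x)=\mathrm{col}(\nabla_{x_i}J_i(x))$. The Karush-Kuhn-Tucker (KKT) operator is
$$
\mathcal K(\xi,p)=\big(F(\xi)+A^{\mathrm T}p+N_\Omega(\xi),\ \ b-A\xi+N_{\mathbb R^m_+}(p)\big).
$$

**Assumption 1.** Each $\Omega_i$ is nonempty, closed and convex, each $J_i$ is convex and continuously differentiable in $x_i$, and $\mathcal K$ has a zero.

**Assumption 2.** $F$ is $\mu$-strongly monotone and $\mu_\ell$-Lipschitz on $\mathbb R^n$.

Given the other conditions, a zero exists under the Slater qualification used in [1]. The zero set has the form $\{x^*\}\times\Lambda^*$, where $x^*$ is the unique v-GNE. The multiplier set $\Lambda^*$ is bounded if some $x\in\Omega$ satisfies $Ax<b$.

### 2.2 Communication network

**Assumption 3.** The agents communicate over a connected, undirected, weighted graph.

Its Laplacian $L$ acts blockwise on stacked vectors. Let $q_2(L)$ and $q_{\max}(L)$ be its second smallest and largest eigenvalues.

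Agent $i$ holds an estimate $x^i\in\mathbb R^n$ of the joint decision, whose $i$th block is its own decision. It also holds a multiplier $\lambda_i\in\mathbb R^m$ and an auxiliary variable $z_i\in\mathbb R^m$. Write $X=\mathrm{col}(x^i)$, $\lambda=\mathrm{col}(\lambda_i)$ and $z=\mathrm{col}(z_i)$. Let $M$ be the selection matrix with $MX=x$. Put
$$
\mathbf A=\mathrm{diag}(A_i),\quad \mathbf b=\mathrm{col}(b_i),\quad \mathbf F(X)=\mathrm{col}(\nabla_{x_i}J_i(x^i)),\quad E(X)=M^{\mathrm T}\mathbf F(X)+cLX .
$$
By Assumption 2, $\mathbf F$ is Lipschitz with a constant $\mu_0\le\mu_\ell$.

**Lemma 1** ([4]; see also [1, proof of Lemma 6]). If $c>c_0:=\big((\mu_\ell+\mu_0)^2/(4\mu)+\mu_0\big)/q_2(L)$, there is $\mu_c>0$, depending only on $N,\mu,\mu_\ell,\mu_0$ and $cq_2(L)$, such that for all $X$ and all $X'=\mathbf 1\otimes\xi$,
$$
\langle E(X)-E(X'),X-X'\rangle\ge\max\big\{\mu_c\|X-X'\|^2,\ \beta\|E(X)-E(X')\|^2\big\}. \tag{1}
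$$
One may take $\beta=\mu_c/(\mu_0+cq_{\max}(L))^2$.

## 3 Distributed ETCD-based algorithm

Sections 3.1 and 3.2 recall the method of [1], with the first iteration numbered $0$.

### 3.1 ETCD scheme

Fix thresholds $B_k^i\ge0$ and scales $s_k>0$. Agent $i$ and its neighbors store a copy $(\zeta^i_k,\eta_{i,k})$ of $(x^i_k,\lambda_{i,k})$, equal to zero at $k=-1$. Agent $i$ triggers at time $k$ if
$$
\|x_k^i-\zeta^i_{k-1}\|_\infty^2+\|\lambda_{i,k}-\eta_{i,k-1}\|_\infty^2\ge(B_k^i)^2 .
$$
It then sends the codeword $\chi^i_k$, and the copies are updated:
$$
\chi^i_k=Q\!\left(\frac{(x^i_k,\lambda_{i,k})-(\zeta^i_{k-1},\eta_{i,k-1})}{s_k}\right),\qquad
(\zeta^i_k,\eta_{i,k})=(\zeta^i_{k-1},\eta_{i,k-1})+s_k\chi^i_k. \tag{2}
$$
Here $Q$ rounds each entry to a nearest integer. Without a trigger, the copies are unchanged. In both cases the stacked copies satisfy
$$
\|(\zeta_k,\eta_k)-(X_k,\lambda_k)\|_\infty\le\rho_k:=\max\{s_k,B_k^1,\dots,B_k^N\}. \tag{3}
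$$
We call $\rho_k$ the *tolerance*.

### 3.2 ETCD-based v-GNE seeking algorithm

Let $\tau_i,\sigma_i,\delta>0$ be step sizes, and let $\tau,\sigma$ be the corresponding block diagonal matrices. The state $\omega_k=(X_k,z_k,\lambda_k)$, with $z_0=0$, evolves by
$$
\begin{aligned}
\tilde X_k&=\mathrm{proj}_{\{X:\,MX\in\Omega\}}\big(X_k-\tau(M^{\mathrm T}\mathbf F(X_k)+M^{\mathrm T}\mathbf A^{\mathrm T}\lambda_k+cL\zeta_k)\big),\\
\tilde z_k&=z_k+\delta L\eta_k,\\
\tilde\lambda_k&=\mathrm{proj}_{\mathbb R_+^{Nm}}\big(\lambda_k+\sigma(\mathbf A(2\tilde x_k-x_k)-\mathbf b-(2\tilde z_k-z_k))\big),\\
\omega_{k+1}&=\omega_k+\alpha\Delta_k .
\end{aligned} \tag{4}
$$
Here $\tilde x_k=M\tilde X_k$, $\tilde\omega_k=(\tilde X_k,\tilde z_k,\tilde\lambda_k)$ and $\Delta_k=\tilde\omega_k-\omega_k$. This is Algorithm 2 of [1] when $\alpha=1$, and Algorithm 3 of [1] when $\alpha>1$.

Let $\Pi$ be the orthogonal projector onto $\mathcal Z=\{z:\sum_iz_i=0\}$, and let $L^\dagger$ be the pseudoinverse of $L$. The state stays in $\mathcal H=\mathbb R^{Nn}\times\mathcal Z\times\mathbb R^{Nm}$. On $\mathcal H$, define a symmetric operator $\Psi$ and a skew-symmetric operator $S$ by
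$$
\begin{aligned}
\Psi\omega&=\big(\tau^{-1}X-M^{\mathrm T}\mathbf A^{\mathrm T}\lambda,\ \ \delta^{-1}L^\dagger z+\Pi\lambda,\ \ \sigma^{-1}\lambda+z-\mathbf AMX\big),\\
S\omega&=\big(M^{\mathrm T}\mathbf A^{\mathrm T}\lambda,\ \ -\Pi\lambda,\ \ z-\mathbf AMX\big).
\end{aligned}
$$
Writing out the optimality conditions of the projections in (4) gives
$$
\Psi\Delta_k+S\tilde\omega_k+\big(E(X_k)+M^{\mathrm T}\nu_k,\ 0,\ \mathbf b-\mathbf u_k\big)=\big(cL(X_k-\zeta_k),\ \Pi(\eta_k-\lambda_k),\ 0\big), \tag{5}
$$
where $\nu_k\in N_\Omega(\tilde x_k)$, $\mathbf u_k=\mathrm{col}(u_{i,k})\ge0$ and $\langle\mathbf u_k,\tilde\lambda_k\rangle=0$.

**Assumption 4.** The gain satisfies $c>c_0$, and $\beta>0$ satisfies (1). The operator $\Psi$ is positive definite on $\mathcal H$, with $\|\omega\|_\Psi^2:=\langle\Psi\omega,\omega\rangle\ge\vartheta\|X\|^2$ for some $\vartheta>0$. Finally, $0<\alpha<2-1/(2\beta\vartheta)$.

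**Remark 1.** The conditions on $\Psi$ hold if $\tau_i^{-1}\ge\|A_i\|+\vartheta$, $\sigma_i^{-1}>\|A_i\|+1$ and $\delta^{-1}>q_{\max}(L)$. Assumption 4 asks only for properties that the proofs in [1] also use. For $\alpha=1$, its last condition is $\vartheta>1/(2\beta)$.

One constant in [1] needs correction. The value $\beta=\mu_c/\mu_0^2$ allowed there omits the Laplacian part of $E$, and violates (1) for large $c$. The value in Lemma 1 is always valid.

### 3.3 Convergence analysis

The analysis compares (4) with many trajectories of a centralized proximal point method, started at different times.

For $w=(\xi,p)\in\mathbb R^{n+m}$, put $\iota w=(\mathbf 1\otimes\xi,0,\mathbf 1\otimes p)$. Let
$$
\gamma=\Big(\sum_i\sigma_i^{-1}\Big)^{-1},\qquad
\Psi_0=\begin{bmatrix}(\sum_i\tau_i^{-1})I&-A^{\mathrm T}\\-A&\gamma^{-1}I\end{bmatrix}.
$$
Since $\langle\Psi_0w,w\rangle=\|\iota w\|_\Psi^2$, the matrix $\Psi_0$ is positive definite. Write $\langle\cdot,\cdot\rangle_0$ and $|\cdot|$ for its inner product and norm.

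Let $g(w)=(g^\xi,g^p)$ be the unique solution $g$ of
$$
-\Psi_0g\in\mathcal K(w+g). \tag{6}
$$
An *orbit* is a sequence $w_k=(\xi_k,p_k)$ with $w_{k+1}=w_k+\alpha g_k$, where $g_k=g(w_k)$. Its *speed* is $|g_k|$. The zeros of $g$ are the KKT pairs.

By the second row of (6), the slack
$$
u(w):=\gamma^{-1}g^p+b-A(\xi+2g^\xi)
$$
is nonnegative and orthogonal to $p+g^p$. A *sharing* of $u\ge0$ is a vector $\hat{\mathbf u}=\mathrm{col}(\hat u_i)\ge0$ with $\sum_i\hat u_i=u$. Each sharing of $u(w)$ defines a *lift* of $w$:
$$
(\mathbf 1\otimes\xi,\ \hat z,\ \mathbf 1\otimes p)\in\mathcal H,\qquad \hat z_i=A_i(\xi+2g^\xi)_i-b_i-\sigma_i^{-1}g^p+\hat u_i. \tag{7}
$$
Let $W(w)$ be the compact set of all lifts. Distances in $\mathcal H$ are measured in $\|\cdot\|_\Psi$. Fix a KKT pair $w^*$ and define
$$
D_k=\mathrm{dist}(\omega_k,W(w^*)),\qquad r_k=\|\Delta_k\|+\rho_k .
$$

Assumptions 1–4 are in force from now on. First, $r_k$ controls the disagreement, the KKT residual and the constraint violation.

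**Lemma 2.** Let $\pi_k=\min_i\tilde\lambda_{i,k}$ (componentwise), $u_k=\sum_iu_{i,k}$ and $\psi_k=A\tilde x_k-b+u_k$. Then $\langle\pi_k,u_k\rangle=0$ and
$$
\|X_k-\mathbf 1\otimes\tilde x_k\|+\|\lambda_k-\mathbf 1\otimes\pi_k\|+\|F(\tilde x_k)+A^{\mathrm T}\pi_k+\nu_k\|+\|\psi_k\|\lesssim r_k. \tag{8}
$$
Moreover, there is a point $w_k^\circ$ with $|g(w_k^\circ)|+\mathrm{dist}(\omega_k,W(w^\circ_k))\lesssim r_k$.

*Proof.* See Appendix B.

Next, an orbit soon becomes almost as slow as any nearby orbit.

**Lemma 3.** (i) Along an orbit, $q_k:=|g_{k+1}-g_k|+\|g_k^\xi\|$ satisfies $q_k^2\le C(|g_k|^2-|g_{k+1}|^2)$. In particular, the speed is nonincreasing.

(ii) For any two orbits $(w_k)$, $(w'_k)$ and any $T\ge1$,
$$
|g_T|\le|g_0'|+C|w_0-w_0'|/T .
$$

*Proof.* See Appendix C.

Part (ii) is an analogue of Brezis' regularization estimate for subgradient flows [16]. Since there is no potential here, we use an approximate cyclic monotonicity, in the spirit of angle-bounded operators [17]. The coefficient $1$ in front of $|g_0'|$ matters, because the estimate will be iterated.

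The distributed algorithm tracks every orbit, and communication errors accumulate only through their squares.

**Lemma 4.** For every orbit $(w_k)_{k\ge s}$ and every $t\ge s$,
$$
\begin{aligned}
\mathrm{dist}(\omega_t,W(w_t))^2&+\frac1C\sum_{k=s}^{t-1}\big(\|\Delta_k-\iota g_k\|^2+\|X_k-\mathbf 1\otimes\xi_k\|^2\big)\\
&\le\mathrm{dist}(\omega_s,W(w_s))^2+C|g_s|^2+C\sum_{k=s}^{t-1}\rho_k^2 .
\end{aligned}
$$

*Proof.* See Appendix D.

Restarting the comparison on geometrically shrinking windows gives pointwise bounds.

**Lemma 5.** Let $s\ge0$, $H=t-s\ge2$ and $\rho=\max_{s\le k\le t}\rho_k$. Then
$$
r_t\lesssim \frac{D_s}H+\rho,\qquad
\|(X_t,\lambda_t)-(X_{t-T},\lambda_{t-T})\|\lesssim\frac{TD_s}H+\sqrt T\rho\quad(0\le T\le H).
$$

*Proof.* See Appendix E.

The last lemma passes from a time average to a single iterate. Comparing averages of different lengths is a known device, which usually costs a logarithm [18]. Beretta et al. [19] showed that finite dimension removes this logarithm for the subgradient method. Here we remove it by using geometric weights and an obtuse-angle argument in the multiplier space.

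**Lemma 6.** Let $H\ge1$, $\varepsilon\ge0$, $Q_0,\dots,Q_H\in\mathbb R^m$ and $y_0,\dots,y_{H-1}\in\mathbb R^n$. Put $U_j=Q_{j+1}-Q_j$. Suppose that $\|Q_j\|^2\le\varepsilon^2j$ for all $j$, and that
$$
\|y_j-y_l\|^2\le\langle Q_j-Q_l,U_j-U_l\rangle+\varepsilon^2\qquad(0\le j,l<H).
$$
Then $\big\|y_0-H^{-1}\sum_jy_j\big\|\le2(m+1)\varepsilon$.

*Proof.* See Appendix F.

**Theorem 1.** Suppose that Assumptions 1–4 hold, and let the thresholds and scales be arbitrary. Put $\bar\rho_k=\max_{\lfloor k/2\rfloor\le j\le k}\rho_j$. For all $k\ge0$,
$$
\|X_k-\mathbf 1\otimes x^*\|\le C\Big(\frac{D_{\lfloor k/2\rfloor}}{\sqrt{k+1}}+\bar\rho_k\Big),\qquad
r_k\le C\Big(\frac{D_{\lfloor k/2\rfloor}}{k+1}+\bar\rho_k\Big), \tag{9}
$$
where
$$
D_k^2\le D_0^2+C\sum_{j<k}\rho_j^2 . \tag{10}
$$
Furthermore:

(i) $\limsup_k\|X_k-\mathbf 1\otimes x^*\|\le C\limsup_k\rho_k$. In particular, all decisions and estimates converge to the v-GNE whenever $\rho_k\to0$.

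(ii) If $\rho_k\to0$ and $\Lambda^*$ is bounded, then $D_k$ is bounded and the distance from every $\lambda_{i,k}$ to $\Lambda^*$ tends to zero.

(iii) If $\sum_k\rho_k^2<\infty$, then all $\lambda_{i,k}$ converge to one common point of $\Lambda^*$.

*Proof.* See Appendix G.

**Remark 2.** Parts (i) and (iii) give the conclusions of Theorems 1 and 2 of [1] under a weaker condition on the tolerances. The proof uses the communication scheme only through (3), so it applies to any errors of that size. With exact communication, it gives squared error $O(1/k)$ and KKT residual $O(1/k)$.

## 4 Distributed ETCD-based algorithm with finite-level codewords

By (2), a codeword is roughly the latest displacement divided by $s_k$. The second bound in (9) controls this ratio.

**Theorem 2.** Suppose that Assumptions 1–4 hold, that $(k+1)s_k$ is nondecreasing, and that $B_k^i\le\kappa s_k$ for some $\kappa\ge1$. Then every entry of every codeword has absolute value at most
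$$
K=\Big\lceil C\Big(\kappa+\frac{D_0+\|\omega_0\|}{s_0}\Big)\Big\rceil .
$$
Hence $(n+m)\lceil\log_2(2K+1)\rceil$ bits per message suffice at all times.

*Proof.* The claim at $k=0$ follows from (2). Let $k\ge1$. For $j\le k$,
$$
\rho_j\le\kappa s_j\le\kappa\,\frac{k+1}{j+1}\,s_k .
$$
Thus $\bar\rho_{k-1}\le4\kappa s_k$, and (10) gives $D_j\lesssim D_0+\kappa ks_k$ for $j\le k$. Since $s_0\le2ks_k$, (9) yields
$$
r_{k-1}\lesssim(\kappa+D_0/s_0)\,s_k .
$$
By (3) and (4), each entry of the numerator in (2) is at most $\alpha\|\Delta_{k-1}\|+\rho_{k-1}\le2r_{k-1}$ in absolute value. Rounding adds at most $1/2$ to the quotient. ∎

If $s_0\ge D_0+\|\omega_0\|$, one alphabet therefore works for all local sets and all $b_i$.

**Corollary 1.** Under Assumptions 1–4, let $s_k=s_0(k+1)^{-a}$ with $0<a\le1$, and let $B_k^i\le\kappa s_k$. Then the alphabet is finite, $r_k=O(k^{-a})$, and
$$
\|X_k-\mathbf 1\otimes x^*\|=O\big(k^{-\min\{a,1/2\}}\big)\qquad(a\ne1/2).
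$$
For $a=1/2$ the error is $O(\sqrt{(\log k)/k})$, and it is $O(k^{-1/2})$ if $\Lambda^*$ is bounded. For $a>1/2$ the multipliers converge.

*Proof.* Substitute the tolerances into Theorems 1 and 2. ∎

**Remark 3.** For $1/2<a\le1$, the squared error has the order obtained in [7] with real-valued messages. Here messages have fixed length and the local sets may be unbounded, although the shared constraints must be affine. Unlike [10–12], the finite data rate does not rely on linear convergence.

## 5 Examples

### 5.1 Two-player games

Take $N=2$, $m=1$, $n_i=2$, $A_i=[1\ \ 0]$ and a single edge. Fix any parameters satisfying Assumption 4 for $F(x)=x$. They remain admissible when a constant is added to $F$. Let
$$
s_k=s_0(k+1)^{-a},\qquad B_k^i=B_0(k+1)^{-a},\qquad a\ge0,\quad s_0,B_0>0 .
$$
In this section, constants may also depend on $a,s_0,B_0$. All games below have a strictly feasible point and satisfy Assumptions 1 and 2, with $F(x)-x$ constant.

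### 5.2 Lower bounds

**Theorem 3.** In the setting of Section 5.1, the following hold.

(i) There is $c_*>0$ such that, for every sufficiently large $t$, some game and initial state with $D_0\le C$ give $\|x_t-x^*\|\ge c_*t^{-\min\{a,1/2\}}$.

(ii) If $a>1$, there are a single game and initial state for which the transmitted codewords are unbounded.

*Proof.* First let $a\le1/2$, and put $h=B_0(t+1)^{-a}/2$. Take $\Omega_i=\mathbb R^2$, $J_i=\frac12\|x_i\|^2$, $b_1=-h$ and $b_2=h$, so that $x^*=0$. Start from $x_{1,0}=(-h,0)$ and $\lambda_{1,0}=h$, with all other entries zero. No agent triggers up to time $t$, and (4) leaves the state unchanged. Thus $\|x_t-x^*\|=h$, which proves (i) in this case. For $a=0$, it also shows that the linear dependence on the tolerance in (9) is optimal.

Now let $a>1/2$. Take
$$
b_i=0,\qquad J_i=\tfrac12\|x_i-(1,-G)\|^2,\qquad\Omega_i=\Omega_0,\qquad X_0=0,\qquad\lambda_{i,0}=2 .
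$$
For both choices of $(G,\Omega_0)$ below, $x^*=0$ and $\Lambda^*=\{1\}$. Put
$$
e_k=\pi_k-1,\qquad y_k=\gamma\Big(\sum_i\sigma_i^{-1}\lambda_{i,k}-Ax_k\Big)-1 .
$$
By Theorem 1 and Lemma 2, $|e_k|+|y_k|\le C$ and $r_k\lesssim(k+1)^{-\min\{a,1\}}$, uniformly in $G$ and $\Omega_0$. We have $y_0=1$. Summing the third row of (5) over the agents gives $y_{k+1}-y_k=\alpha\gamma\psi_k$. Together with (8), this yields
$$
y_{k+1}\ge y_k-\alpha\gamma|A\tilde x_k|,\qquad y_k=e_k-\gamma A\tilde x_k+\mathcal O(r_k), \tag{11}
$$
$$
\tilde x_{i,k}=\mathrm{proj}_{\Omega_0}\big((-e_k,-G)+\mathcal O(r_k)\big). \tag{12}
$$

To finish (i), let $G=0$ and let $\Omega_0$ be the line spanned by $(\theta,\sqrt{1-\theta^2})$, where $\theta=\theta_0/\sqrt t$. By (12), $|A\tilde x_k|\lesssim\theta^2+\theta r_k$. Since $\sum_{k<t}r_k\lesssim\sqrt t$, (11) gives $y_t\ge1-C(\theta_0^2+\theta_0)$. Fix $\theta_0>0$ so small that this is at least $3/4$. For large $t$ we then have $e_t\ge1/2$, and (12) gives
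$$
\|x_t\|\ge\theta/2-Cr_t\ge\theta/4 .
$$

For (ii), choose $0<\epsilon<\min\{1,a-1\}$ and put $\ell=1+1/\epsilon$. Take
$$
\Omega_0=\{v\in\mathbb R^2:\ v_2\ge|v_1|^{1+1/\ell}\}.
$$
If $v=\mathrm{proj}_{\Omega_0}(v')$ and $v_2'\le-G/2<0$, the normality condition at $v$ gives
$$
|v_1'|=|v_1|+(v_2-v_2')(1+1/\ell)|v_1|^{1/\ell}\ge(G/2)|v_1|^{1/\ell}.
$$
For large $G$, (12) therefore implies
$$
|A\tilde x_k|\le\big(C(|e_k|+r_k)/G\big)^\ell\le(|e_k|+r_k)/(2\gamma).
$$
By (11), $|e_k|\lesssim|y_k|+r_k$ and $|y_k|\lesssim|e_k|+r_k$. Consequently
$$
y_{k+1}\ge y_k-\epsilon_G\big(|y_k|+(k+1)^{-1}\big)^\ell,
$$
where $\epsilon_G\to0$ as $G\to\infty$.

Fix $G$ so large that the right side is nondecreasing in $y_k$ on the uniformly bounded range of $y_k$, and that $2^\ell\epsilon_G\le\epsilon2^{-1-\epsilon}$. If $y_k\ge(k+1)^{-\epsilon}$, then
$$
y_{k+1}\ge(k+1)^{-\epsilon}-2^\ell\epsilon_G(k+1)^{-1-\epsilon}\ge(k+2)^{-\epsilon}.
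$$
By induction, $y_k\ge(k+1)^{-\epsilon}$ for all $k$.

Suppose that all codeword entries were bounded by some $K$. Theorem 1(iii) and (3) give $\eta_{i,k}\to1$, so (2) implies $|\eta_{i,k}-1|\le K\sum_{j>k}s_j$. Then $e_k$, and hence $y_k$, would be $O(k^{1-a}+k^{-1})$. This contradicts the choice of $\epsilon$. ∎

## 6 Conclusion

For strongly monotone games under Assumptions 1–4, the last-iterate error of the ETCD algorithm is bounded linearly in the communication tolerance, and summability is unnecessary. Tolerances proportional to $k^{-a}$ with $1/2<a\le1$ give a finite alphabet, convergent multipliers and the rate $O(k^{-1/2})$ together.

The lower bounds concern this algorithm only, and the constants have not been optimized. We have not bounded the frequency of triggering, nor determined whether square-summability is necessary for the convergence of nonunique multipliers.

## Appendix A Monotone operators

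The operator $\mathcal K$ is the sum of a Lipschitz monotone map and a normal cone, so it is maximally monotone. By Minty's theorem [20], applied in $\langle\cdot,\cdot\rangle_0$, (6) has exactly one solution.

For $g=g(w)$ and $g'=g(w')$, strong monotonicity of $F$ gives
$$
\langle g-g',w-w'\rangle_0+|g-g'|^2+\mu\|(w+g-w'-g')^\xi\|^2\le0. \tag{A1}
$$
Hence $g$ and $\mathrm{Id}+\alpha g$ are nonexpansive in $|\cdot|$.

We also use a *rescaling property*. If $\hat{\mathbf u}$ is a sharing of $u$ and $u'\ge0$, then $u'$ has a sharing $\hat{\mathbf u}'$ with
$$
\|\hat{\mathbf u}'-\hat{\mathbf u}\|_1=\|u'-u\|_1 .
$$
To obtain it, rescale the shares of each coordinate proportionally, and split equally where $u$ vanishes. In particular, $W$ is Lipschitz in the Hausdorff distance.

## Appendix B Proof of Lemma 2

Since $0\le\pi_k\le\tilde\lambda_{i,k}$, every $u_{i,k}$ is orthogonal to $\pi_k$. The second row of (5) gives $\Pi\tilde\lambda_k=\mathcal O(r_k)$, and hence $\lambda_k-\mathbf 1\otimes\pi_k=\mathcal O(r_k)$.

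Applying $I-M^{\mathrm T}M$ to the first row gives $(I-M^{\mathrm T}M)LX_k=\mathcal O(r_k)$. The vector $Y=X_k-\mathbf 1\otimes x_k$ lies in $\ker M$, so
$$
\langle Y,LY\rangle=\langle Y,(I-M^{\mathrm T}M)LX_k\rangle\lesssim r_k\|Y\| .
$$
Because $\ker L\cap\ker M=\{0\}$, the form on the left is positive definite on $\ker M$. Thus $Y=\mathcal O(r_k)$. Applying $M$ to the first row now gives $F(\tilde x_k)+A^{\mathrm T}\pi_k+\nu_k=\mathcal O(r_k)$.

The third row gives
$$
z_{i,k}=A_i\tilde x_{i,k}-b_i+u_{i,k}+\mathcal O(r_k). \tag{B1}
$$
Summing over $i$ yields $\psi_k=\mathcal O(r_k)$, which completes (8).

Finally, put
$$
g^\circ=-\Psi_0^{-1}\big(F(\tilde x_k)+A^{\mathrm T}\pi_k+\nu_k,\,-\psi_k\big),\qquad w_k^\circ=(\tilde x_k,\pi_k)-g^\circ .
$$
Since $-u_k\in N_{\mathbb R_+^m}(\pi_k)$, (6) shows that $g(w_k^\circ)=g^\circ=\mathcal O(r_k)$ and $u(w_k^\circ)=u_k$. By (8) and (B1), the lift with sharing $\mathbf u_k$ is within $\mathcal O(r_k)$ of $\omega_k$. ∎

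## Appendix C Proof of Lemma 3

(i) Apply (A1) to $w_{k+1}$ and $w_k$. This gives
$$
|g_k|^2-|g_{k+1}|^2\ge\Big(\frac2\alpha-1\Big)|g_{k+1}-g_k|^2+\frac{2\mu}\alpha\big\|\alpha g_k^\xi+g^\xi_{k+1}-g_k^\xi\big\|^2 .
$$
The right side is at least $q_k^2/C$.

(ii) We first prove that, for a constant $C_0$,
$$
\sum_{k=1}^T\langle g_k-g_0,g_k\rangle_0\le C_0T\big(|g_0|^2-|g_T|^2\big). \tag{C1}
$$
Write $(\tilde\xi_k,\tilde p_k)=w_k+g_k$. By (6),
$$
-\Psi_0g_k=\big(F(\tilde\xi_k)+A^{\mathrm T}\tilde p_k+\hat\nu_k,\ \ b-A\tilde\xi_k-u(w_k)\big),\qquad\hat\nu_k\in N_\Omega(\tilde\xi_k). \tag{C2}
$$
Put $v_k=\tilde p_k-\tilde p_{k-1}$ and $\Sigma=\sum_{k<T}q_k$. The increment of $w_k+g_k$ is $\alpha g_{k-1}+g_k-g_{k-1}$. Therefore
$$
\tilde\xi_k-\tilde\xi_{k-1}=\mathcal O(q_{k-1}),\qquad\alpha g_k=(0,v_k)+\mathcal O(q_{k-1}),
$$
and $\|\tilde\xi_k-\tilde\xi_0\|+|g_k-g_0|\lesssim\Sigma$ for $k\le T$.

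Differencing the first row of (C2) gives $A^{\mathrm T}v_k=-(\hat\nu_k-\hat\nu_{k-1})+\mathcal O(q_{k-1})$. The second row then yields
$$
\alpha\langle g_k-g_0,g_k\rangle_0=-\langle\tilde\xi_k-\tilde\xi_0,\hat\nu_k-\hat\nu_{k-1}\rangle+\langle u(w_k)-u(w_0),v_k\rangle+\mathcal O(\Sigma q_{k-1}).
$$
The first two terms have nonpositive sums. Indeed, normality gives
$$
\sum_{k=1}^T\langle\tilde\xi_k-\tilde\xi_0,\hat\nu_k-\hat\nu_{k-1}\rangle=\langle\hat\nu_T,\tilde\xi_T-\tilde\xi_0\rangle-\sum_{k=1}^T\langle\hat\nu_{k-1},\tilde\xi_k-\tilde\xi_{k-1}\rangle\ge0,
$$
and complementarity gives
$$
\sum_{k=1}^T\langle u(w_k)-u(w_0),v_k\rangle=-\sum_{k=1}^T\langle u(w_k),\tilde p_{k-1}\rangle-\langle u(w_0),\tilde p_T\rangle\le0 .
$$
Since $\Sigma^2\le T\sum_{k<T}q_k^2$, part (i) proves (C1).

Let $d=|w_0-w_0'|$. The two orbits stay within distance $d$, so
$$
\Big|\sum_{k=1}^Tg_k\Big|=\frac{|w_{T+1}-w_1|}\alpha\le Th,\qquad h:=|g_0'|+\frac{2d}{\alpha T}.
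$$
As the speed is nonincreasing, (C1) implies $(1+C_0)|g_T|^2\le|g_0|(h+C_0|g_0|)$. By the arithmetic-geometric mean inequality,
$$
|g_T|\le(1-\theta)|g_0|+\theta h,\qquad\theta=1/(2+2C_0).
$$

The same argument applies from any starting time. Hence the nonincreasing sequence $f_k=\max\{|g_k|-|g_0'|,0\}$ satisfies $f_0\le d$ and
$$
f_{k+T}\le(1-\theta)f_k+\frac{2\theta d}{\alpha T}.
$$
Fix an integer $l$ with $(1-\theta)^l\le1/4$. Iterating $l$ times gives $f_{2lT}\le f_{lT}/4+2d/(\alpha T)$. By induction, $2^jf_{l2^j}\le8d/\alpha$ for all $j\ge0$. Monotonicity now gives $f_T\lesssim d/T$ for every $T\ge1$. ∎

## Appendix D Proof of Lemma 4

Let $V_k=\mathrm{dist}(\omega_k,W(w_k))^2$. Let $\hat\omega$ be a nearest lift, with sharing $\hat{\mathbf u}$. Put
$$
d=\omega_k-\hat\omega=(d_X,d_z,d_\lambda),\qquad h=\Delta_k-\iota g_k,\qquad Y=\|h\|+\|d_X\|+\rho_k .
$$

*Step 1: the error equation.* By (7) and (C2),
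$$
\Psi\iota g_k+S(\hat\omega+\iota g_k)+\big(E(\mathbf 1\otimes\xi_k)+M^{\mathrm T}\hat\nu_k,\ 0,\ \mathbf b-\hat{\mathbf u}\big)=(e,0,0),
$$
where
$$
e=\tau^{-1}(\mathbf 1\otimes g_k^\xi)+M^{\mathrm T}\Big(F(\xi_k)-F(\xi_k+g_k^\xi)-\sum_i\tau_i^{-1}g_k^\xi\Big)=\mathcal O(q_k).
$$
Subtract this from (5), and write $E_d=E(X_k)-E(\mathbf 1\otimes\xi_k)$. Then
$$
\Psi h+S(d+h)+\big(E_d+M^{\mathrm T}(\nu_k-\hat\nu_k),\ 0,\ \hat{\mathbf u}-\mathbf u_k\big)=\big(\mathcal O(\rho_k+q_k),\ \mathcal O(\rho_k),\ 0\big). \tag{D1}
$$

*Step 2: control of $d_z$.* The second and third rows of (D1) give
$$
\Pi d_\lambda=\mathcal O(Y),\qquad d_z=\mathbf u_k-\hat{\mathbf u}+\mathcal O(Y).
$$
The blocks of $d_z$ sum to zero, so $u_k-u(w_k)=\mathcal O(Y)$. By rescaling, $u(w_k)$ has a sharing $\hat{\mathbf u}'=\mathbf u_k+\mathcal O(Y)$.

Let $d'$ be the difference between $\omega_k$ and the corresponding lift. It differs from $d$ only in the component $d_z'=d_z-(\hat{\mathbf u}'-\hat{\mathbf u})=\mathcal O(Y)$. The inequality $\|d\|_\Psi^2\le\|d'\|_\Psi^2$ therefore reads
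$$
\delta^{-1}\langle d_z,L^\dagger d_z\rangle\le\delta^{-1}\langle d_z',L^\dagger d_z'\rangle+2\langle\Pi d_\lambda,d_z'-d_z\rangle\le C\big(Y^2+Y\|d_z\|\big).
$$
Since $L^\dagger$ is positive definite on $\mathcal Z$,
$$
\|d_z\|+\|\Pi d_\lambda\|\lesssim Y. \tag{D2}
$$

*Step 3: dissipation.* Take the inner product of (D1) with $d+h$. The skew term vanishes. The terms containing $\nu_k-\hat\nu_k$ and $\hat{\mathbf u}-\mathbf u_k$ are nonnegative, by normality and complementarity. The right side of (D1) has no third component, so (D2) gives
$$
\langle\Psi h,d+h\rangle+\langle E_d,d_X+h_X\rangle\le C(\rho_k+q_k)Y .
$$
Choose $\theta\in(0,1)$ with $\alpha<2-1/(2\theta\beta\vartheta)$. By (1) and Assumption 4,
$$
\begin{aligned}
\langle E_d,d_X+h_X\rangle&\ge(1-\theta)\mu_c\|d_X\|^2+\theta\beta\|E_d\|^2-\|E_d\|\|h_X\|\\
&\ge(1-\theta)\mu_c\|d_X\|^2-\frac{\|h\|_\Psi^2}{4\theta\beta\vartheta}.
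\end{aligned}
$$
Combine these inequalities with the identity
$$
\|d+\alpha h\|_\Psi^2=\|d\|_\Psi^2+2\alpha\langle\Psi h,d+h\rangle-\alpha(2-\alpha)\|h\|_\Psi^2 .
$$
The result is
$$
\|d+\alpha h\|_\Psi^2\le V_k-C^{-1}\big(\|h\|^2+\|d_X\|^2\big)+C(\rho_k+q_k)Y .
$$

*Step 4: the next lift.* We have $u(w_{k+1})-u(w_k)=\mathcal O(q_k)$. By rescaling and (7), $w_{k+1}$ has a lift $\hat\omega+\alpha\iota g_k+(0,z',0)$ with $z'\in\mathcal Z$ and $z'=\mathcal O(q_k)$.

The $\Psi$-inner product of $(0,z',0)$ with $d+\alpha h$ involves only $(d+\alpha h)_z$ and $\Pi(d+\alpha h)_\lambda$. Hence (D2) gives
$$
V_{k+1}\le\|d+\alpha h\|_\Psi^2+Cq_k(Y+q_k).
$$
Young's inequality now yields
$$
V_{k+1}\le V_k-C^{-1}\big(\|h\|^2+\|d_X\|^2\big)+C\big(\rho_k^2+q_k^2\big).
$$
Sum over $k$, and use $\sum_{k\ge s}q_k^2\lesssim|g_s|^2$ from Lemma 3(i). ∎

## Appendix E Proof of Lemma 5

Let $J\ge1$ be the largest integer with $4^J\le2H$. Orbit $J$ is the constant orbit $w^*$, started at time $s$. Put $d_J=D_s+2^J\rho$.

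For $1\le j<J$, let $t_j$ minimize $r_k$ over
$$
I_j=\{k:\ 4^j\le t-k<2\cdot4^j\}\subseteq[s,t].
$$
Orbit $j$ starts from $w_{t_j}^\circ$ at time $t_j$. Put $d_j=r_{t_j}+2^j\rho$.

Denote orbit $j$ by $w^j_k$, with $g^j_k=g(w^j_k)$. By Lemmas 2 and 4, for $k$ ranging from its starting time to $t$,
$$
\max_k\,\mathrm{dist}(\omega_k,W(w_k^j))\lesssim d_j,\qquad\sum_k\|\Delta_k-\iota g_k^j\|^2\lesssim d_j^2. \tag{E1}
$$
Let $v_j$ be its speed at time $t-4^j/2$. Thus $v_J=0$.

Let $2\le j\le J$. On $I_{j-1}$, which has $4^{j-1}$ elements, orbit $j$ has speed at most $v_j$. By (E1) and the choice of $t_{j-1}$,
$$
d_{j-1}\lesssim v_j+2^{-j}d_j+2^j\rho. \tag{E2}
$$
At time $t_{j-1}$, orbits $j$ and $j-1$ are within $\mathcal O(d_j+d_{j-1})$ of each other, by (E1). At least $4^{j-1}/2$ steps pass before $v_{j-1}$ is measured. Lemma 3(ii) therefore gives a constant $C_1\ge1$ with
$$
v_{j-1}\le v_j+C_14^{-j}(d_j+d_{j-1}). \tag{E3}
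$$

Set $\phi_j=v_j+C_14^{-j}d_j$. By (E3) and (E2),
$$
\phi_{j-1}\le\phi_j+5C_14^{-j}d_{j-1}\le(1+C2^{-j})\phi_j+C2^{-j}\rho .
$$
The product $\prod_{j\ge1}(1+C2^{-j})$ is finite, and $\phi_J\lesssim D_s/H+2^{-J}\rho$. Hence
$$
\phi_j\lesssim D_s/H+2^{-j}\rho\qquad(1\le j\le J).
$$
For $j=1$, (E1) gives $r_t\lesssim v_1+d_1\lesssim\phi_1$. This is the first claim.

For $1\le T\le4^J/2$, take the least $j\ge1$ with $4^j/2\ge T$, so that $4^j\le8T$. Orbit $j$ moves by at most $\alpha Tv_j$ during the last $T$ steps. By (E1),
$$
\|(X_t,\lambda_t)-(X_{t-T},\lambda_{t-T})\|\lesssim Tv_j+d_j\lesssim4^j\phi_j\lesssim TD_s/H+\sqrt T\rho .
$$
For $4^J/2<T\le H$, the displacement is $\mathcal O(d_J)$ by (E1). This suffices because $T>H/4$. ∎

## Appendix F Proof of Lemma 6

For $\theta\in(0,1]$, take the weights $f_j=\theta^j/\sum_{l<H}\theta^l$ for $0\le j<H$, and put $f_H=0$. Let $\bar y_\theta,\bar Q_\theta,\bar U_\theta$ be the weighted averages.

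The weights are nonincreasing and $Q_0=0$. Since $2\langle Q_j,U_j\rangle\le\|Q_{j+1}\|^2-\|Q_j\|^2$, summation by parts gives
$$
\sum_{j<H}f_j\langle Q_j,U_j\rangle\le\frac12\sum_{j=1}^H(f_{j-1}-f_j)\|Q_j\|^2\le\frac{\varepsilon^2}2\sum_{j=1}^Hj(f_{j-1}-f_j)=\frac{\varepsilon^2}2 .
$$
Summation by parts also gives
$$
\bar U_\theta=(\theta^{-1}-1)\bar Q_\theta+f_{H-1}Q_H .
$$
Here $\|f_{H-1}Q_H\|\le\varepsilon/\sqrt H$, because $f_{H-1}\le1/H$. Also $\|\bar Q_\theta\|\le\varepsilon\sqrt H$.

Average the hypothesis over $j$ with parameter $\theta$, and over $l$ with parameter $\theta'$. Jensen's inequality yields
$$
\|\bar y_\theta-\bar y_{\theta'}\|^2\le4\varepsilon^2-\Big(\frac1\theta+\frac1{\theta'}-2\Big)\langle\bar Q_\theta,\bar Q_{\theta'}\rangle. \tag{F1}
$$

Suppose that $\|y_0-\bar y_1\|>(m+1)\varepsilon'$ for some $\varepsilon'>2\varepsilon$. The curve $\bar y_\theta$ is continuous and tends to $y_0$ as $\theta\to0$. So there are $\theta_0,\dots,\theta_{m+1}\in(0,1]$ with $\|\bar y_{\theta_i}-\bar y_1\|=i\varepsilon'$.

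These averages are pairwise more than $2\varepsilon$ apart. By (F1), the $m+2$ vectors $\bar Q_{\theta_i}$ have pairwise negative inner products. But $\mathbb R^m$ contains at most $m+1$ such vectors [21], a contradiction. ∎

## Appendix G Proof of Theorem 1

Lemma 4 with the constant orbit $w^*$ gives (10). Applied from time $\lfloor t/2\rfloor$, it also gives (9) at times $t<8$.

Now let $t\ge8$, and put
$$
s=\lfloor t/2\rfloor,\qquad H=\lfloor t/4\rfloor,\qquad\varepsilon=D_s/\sqrt t+\bar\rho_t .
$$
Lemma 5 gives the bound on $r_t$ in (9). Applied on $[s,k]$, it also gives $r_k\lesssim\varepsilon$ for $t-H\le k\le t$.

Define $P_k=\gamma\big(\sum_i\sigma_i^{-1}\lambda_{i,k}-Ax_k\big)$. Summing the third row of (5) over the agents, and using (8), we get
$$
P_{k+1}-P_k=\alpha\gamma\psi_k,\qquad\pi_k=P_{k+1}+\gamma A\tilde x_k+\mathcal O(r_k). \tag{G1}
$$
Put $Q_j=P_t-P_{t-j}$ for $0\le j\le H$. By Lemma 5, $\|Q_j\|\lesssim\varepsilon\sqrt j$. Moreover, $U_j=Q_{j+1}-Q_j=\alpha\gamma\psi_{t-1-j}$.

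Let $k=t-1-j$ and $k'=t-1-l$, where $0\le j,l<H$. Complementarity gives $\langle\pi_k-\pi_{k'},u_k-u_{k'}\rangle\le0$. Hence (8), strong monotonicity of $F$ and monotonicity of $N_\Omega$ imply
$$
\mu\|\tilde x_k-\tilde x_{k'}\|^2\le-\langle\pi_k-\pi_{k'},\psi_k-\psi_{k'}\rangle+C\varepsilon\|\tilde x_k-\tilde x_{k'}\| .
$$
Substitute (G1), use $\psi_k,\psi_{k'}=\mathcal O(\varepsilon)$, and apply Young's inequality. This gives
$$
\frac{\alpha\gamma\mu}2\|\tilde x_k-\tilde x_{k'}\|^2\le\langle Q_j-Q_l,U_j-U_l\rangle+C\varepsilon^2 .
$$
Apply Lemma 6 with $y_j=\sqrt{\alpha\gamma\mu/2}\,\tilde x_{t-1-j}$, and with $C\varepsilon$ in place of $\varepsilon$. It shows that $\tilde x_{t-1}$ is within $\mathcal O(\varepsilon)$ of the mean of $\tilde x_{t-H},\dots,\tilde x_{t-1}$.

That mean is within $\mathcal O(\varepsilon)$ of $x^*$, because Lemma 4 with the constant orbit gives
$$
\frac1H\sum_{k=t-H}^{t-1}\|\tilde x_k-x^*\|^2\lesssim\frac{D_s^2+t\bar\rho_t^2}H\lesssim\varepsilon^2 .
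$$
Finally, $X_t=\mathbf 1\otimes\tilde x_{t-1}+\mathcal O(r_{t-1})$. This proves (9).

(i) This follows from (9) and (10), since $\limsup_kk^{-1}\sum_{j<k}\rho_j^2\le\limsup_k\rho_k^2$.

(ii) By (9) and (10), $r_k\to0$, so $g(w_k^\circ)\to0$. Suppose that, along a subsequence, $|w_k^\circ|\to\infty$ and $w_k^\circ/|w_k^\circ|\to e$. Apply (A1) to $w$ and $w^\circ_k$, divide by $|w_k^\circ|$, and pass to the limit. This gives $\langle g(w),e\rangle_0\ge0$ for every $w$.

Now apply (A1) to $w^*+he$ and $w^*$, with $h>0$. It gives $g(w^*+he)=0$ for all $h>0$, contradicting the boundedness of $\Lambda^*$. Thus $(w_k^\circ)$ is bounded, and its cluster points are KKT pairs. Both claims follow from Lemma 2 and the Lipschitz continuity of $W$.

(iii) By (9) and (10), $D_k$ is bounded and $r_k\to0$. Hence a subsequence of $(w_k^\circ)$ converges to a KKT pair $w^\infty=(x^*,\lambda^\infty)$. Along it, $\mathrm{dist}(\omega_k,W(w^\infty))\to0$.

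Lemma 4 with the constant orbit $w^\infty$ gives, for $t\ge s$,
$$
\mathrm{dist}(\omega_t,W(w^\infty))^2\le\mathrm{dist}(\omega_s,W(w^\infty))^2+C\sum_{k\ge s}\rho_k^2 .
$$
Letting $s\to\infty$ along the subsequence shows that the whole sequence of distances tends to zero. Therefore $\lambda_k\to\mathbf 1\otimes\lambda^\infty$. ∎
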